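\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{{\mathsf T}}
\newcommand{\Ent}{\mathsf H}
\newcommand{\ii}{\mathsf i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bG}{\mathbf G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\title{Asymptotic Bayes risk for extensive-rank matrix factorization\\ in a semi-supervised setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

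\begin{abstract}
Each of $N$ items carries $K\simeq\alpha N$ labels. We observe noisy inner products between the label vectors, together with a fraction of the labels. This is symmetric matrix factorization at extensive rank, where the methods developed for low rank break down. For every $\alpha\ge1$, every signal-to-noise ratio and every centered i.i.d.\ prior with finite variance, we prove that the mutual information has a limit and we determine it. The limit is a min--max over two scalars. Its only non-scalar ingredient is the value of an explicit convex program with Gaussian input. For binary labels we deduce the Bayes risk. For $\alpha<1$ we prove the same formula when the signal-to-noise ratio is at most one and, for finitely supported priors, when it is large.
\end{abstract}

\section{Introduction}

How much are unlabeled data worth to the best possible classifier? Lelarge and Miolane \cite{LMssl} answered this question exactly for a mixture of two high-dimensional Gaussians. In their model each point has one binary label, so the data matrix is a rank-one signal plus noise and its state is described by a single overlap.

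Data usually have many attributes at once. When their number is proportional to the dimension, the signal has extensive rank. This is the regime of dictionary learning, and it has resisted both rigorous and heuristic analysis. The first replica prediction \cite{SK,KKMSZ} fails for Gaussian factors. Its corrections were computed only as the first terms of a series \cite{MKMZ}.

We study the symmetric form of the problem, which has three parameters: the ratio $\alpha$ of labels to items, the signal-to-noise ratio $\lambda$, and the law $\pi$ of a label together with what is revealed about it. The main obstacle is an integral over $NK$ variables with two non-commuting matrix sources, the similarities and the revealed labels. No spherical integral evaluates it. We show that its free energy is given by the minimum of an elementary function of two matrices.

The contributions are the following.\\
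{\bf Limit and formula:} for $\alpha\ge1$, we prove that the mutual information converges and compute its limit, for all $\lambda$ and all $\pi$. For $\alpha<1$ we do so at low signal-to-noise ratio, and at high signal-to-noise ratio for finitely supported priors. The intermediate range for $\alpha<1$ remains open.

\noindent{\bf Bayes risk:} for binary labels, the optimal error converges to $1-\Phi(\sqrt{\gamma^*})$, where $\gamma^*$ is read off the formula.

Section \ref{sec:model} states the results and Section \ref{sec:related} discusses earlier work. Section \ref{sec:heur} explains where the formula comes from. Section \ref{sec:proof} proves the theorems from two propositions, whose proofs form the supplementary Section \ref{sec:supp}. Section \ref{sec:con} concludes.

\section{Model and main results}\label{sec:model}

The labels form a matrix $V\in\R^{N\times K}$ with rows $V_1,\dots,V_N$, and $K/N\to\alpha\in(0,\infty)$. The statistician observes
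$$
Y_{ij}=\sqrt{\lambda/N}\,\langle V_i,V_j\rangle+Z_{ij},\qquad 1\le i<j\le N,
$$
where the $Z_{ij}$ are independent $\cN(0,1)$ variables, together with side information $S=(S_{ia})$. The pairs $(V_{ia},S_{ia})$ are i.i.d.\ copies of $(V_0,S_0)\sim\pi$, independent of $Z$. We assume that $\E V_0=0$, $\E V_0^2=1$ and that $S_0$ takes finitely many values. We write
$$
I_N=\frac1{N^2}I(V;Y|S),\qquad \ii(\gamma)=I(V_0;\sqrt\gamma V_0+Z_0\,|\,S_0),\quad Z_0\sim\cN(0,1).
$$

In the \emph{semi-supervised setting}, $V_0$ is uniform on $\{-1,+1\}$, and $S_0$ equals $V_0$ with probability $\eta$ and $0$ otherwise. Given the other items, a row of $Y$ is then drawn from a mixture of $2^K$ Gaussians. The Bayes risk on a hidden label is
$$
R_N^*(\eta)=\inf_{\hat v}\mathbb P\big(\hat v(Y,S)\ne V_{11}\,\big|\,S_{11}=0\big).
$$

\paragraph{Oracle risk}
If all the other labels are known, $V_{11}$ is seen through a Gaussian channel whose signal-to-noise ratio tends to $\lambda$. The risk tends to $1-\Phi(\sqrt\lambda)$, where $\Phi$ is the standard Gaussian distribution function.

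\paragraph{Gaussian labels}
For $q\in[0,1]$ put $v=1-q$. Let $V=\sqrt q\,S+\sqrt v\,S'$, where $S,S'$ are independent matrices of i.i.d.\ $\cN(0,1)$ entries and $S$ is revealed. We denote by $I_N^{\rm G}(\lambda,q)$ the value of $I_N$ in this model. Let $M=\sqrt{q/N}\,S$, and let $y$ be the symmetric matrix with entries $Y_{ij}/\sqrt N$ and diagonal $\alpha\sqrt\lambda$. Write $\tr=\Tr/N$. For $q<1$, $m\in\R^{N\times K}$ and a positive definite $\Delta\in\R^{N\times N}$, define
\begin{equation}\label{eq:F}
\begin{split}
\cF(m,\Delta)=\tr\Big[&\frac14\big(y-\sqrt\lambda(mm^\T+\Delta)\big)^2-\frac14+\frac1{2v}(m-M)(m-M)^\T\\
&+\frac\alpha2\Big(\frac{\Delta}{\alpha v}-1-\log\frac{\Delta}{\alpha v}\Big)+\frac12\log\big(1+\lambda\Delta+\lambda v\,mm^\T\big)\Big].
\end{split}
\end{equation}

\paragraph{Unsupervised case}
When $q=0$, the minimum of $\cF$ is attained at $m=0$ with $\Delta$ a function of $y$, and it can be computed one eigenvalue at a time. This is the rotationally invariant case, whose mutual information is known \cite{MKMZ,PBM}. When $q>0$ there is no such reduction.

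\paragraph{Main result}
Let $\cQ=[0,1]$ if $\alpha\ge1$, and $\cQ=\{q\in[0,1]:\lambda(1-q)\le1\}$ if $\alpha<1$.

\begin{theorem}\label{th:gauss}
For $\lambda>0$ and $q\in\cQ\setminus\{1\}$, the sequences $I_N^{\rm G}(\lambda,q)$ and $\frac12\E\min_{m,\Delta}\cF(m,\Delta)$ converge, and they have the same limit $\iota(\lambda,q)$.
\end{theorem}

We set $\iota(\lambda,1)=0$.

\begin{theorem}\label{th:main}
Assume one of the following: (a) $\alpha\ge1$; (b) $\lambda\le1$; (c) $V_0$ has finite support and $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $\alpha$ and the law of $V_0$. Then
\begin{equation}\label{eq:main}
I_N\xrightarrow[N\to\infty]{}\min_{q\in\cQ}\ \max_{0\le\gamma\le\lambda}\Big\{\iota(\lambda,q)+\alpha\,\ii(\gamma)-\frac\alpha2\log\big(1+(1-q)\gamma\big)\Big\}.
\end{equation}
In the semi-supervised setting, for all but countably many $\eta\in(0,1)$, all the minimizers $q$ have the same unique maximizer $\gamma^*$, and
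\begin{equation}\label{eq:risk}
R_N^*(\eta)\xrightarrow[N\to\infty]{}1-\Phi(\sqrt{\gamma^*}).
\end{equation}
\end{theorem}

For $\alpha\ge1$, $\cF$ is convex in $(G,m)$, where $G=mm^\T+\Delta$ (Lemma \ref{lem:convex}). So $\iota$ can be evaluated by convex optimization on simulated Gaussian matrices, with no posterior sampling. By the I-MMSE relation, the derivative of \eqref{eq:main} in $\lambda$ gives the minimal mean squared error on $VV^\T$ wherever it exists.

The proof also shows that the Gaussian model has no computationally hard phase for $q\in\cQ$. On average over $(\lambda,q)$, its posterior means are approximated arbitrarily well by matrix polynomials of bounded degree in $y$, $M$ and $M^\T$. We make no algorithmic claim for other priors.

\section{Related work}\label{sec:related}

The limit of the mutual information at fixed rank is given in \cite{LM}, and \cite{LMssl} derives the semi-supervised Bayes risk from the rectangular version of that result. Barbier, Ko and Rahman \cite{BKR} allow the rank to grow slowly. At extensive rank, rotationally invariant signals can be treated with spherical integrals \cite{GZ,MKMZ,PBM}. A non-Gaussian prior destroys this invariance, and so do revealed labels.

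The closest works are non-rigorous. Maillard, Krzakala, M\'ezard and Zdeborov\'a \cite{MKMZ} showed that the formula of \cite{SK,KKMSZ} neglects terms in a high-temperature expansion of the Thouless--Anderson--Palmer (TAP) free energy. The function \eqref{eq:F} is a TAP free energy in closed form; see \cite{FMM} for rank one. Semerjian \cite{Sem} conjectured that the prior is irrelevant, at least for low-degree estimators. Barbier, Camilli, Ko and Okajima \cite{BCKO} proved that this fails for unrestricted estimators when the prior is discrete and $\lambda$ is large. They conjectured a transition from the Gaussian formula to that of \cite{SK}. In \eqref{eq:main} without side information, the Gaussian formula holds exactly when $q=0$ is a minimizer. Otherwise the answer is governed by $\iota(\lambda,q)$ at some $q>0$.

We borrow several ideas. Matching a prior with a Gaussian of equal posterior variance is the principle of expectation consistency \cite{OW}, and Reeves \cite{Ree} postulated formulas of the shape \eqref{eq:main} for rotationally invariant designs. We use the single-crossing property of \cite{GWSV}, and concavity to select the solution of a Hamilton--Jacobi equation as in \cite{CMX}. Convexity is a standard route to limits of multi-matrix integrals \cite{Jek}; here we apply it to $\cF$, since the posterior of $V$ need not be log-concave. Section \ref{sec:tap} uses Brown's Hermite argument \cite{Bro}. Section \ref{sec:tech} uses a rooted form of the limit theorem of Janson and Nowicki \cite{JN}, and the averaging argument of Hunt and Stein \cite{LR}.

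\section{Heuristic derivation of the main result}\label{sec:heur}

Nothing in this section is used in the proofs. Start with Gaussian labels. Let $m$ and $G=mm^\T+\Delta$ be the posterior means of $V/\sqrt N$ and $VV^\T/N$. If the columns of $V$ were independent Gaussian vectors under the posterior, the free energy would essentially be \eqref{eq:F} without its last term.

To find the correction, add a new item. It is seen through a row of $Y$ whose covariance, given the other data and its own side information, is close to $1+\lambda\Delta+\lambda v\,mm^\T$. Two new rows are nearly independent, and their joint law is invariant under rotations of the pair. So each row should be Gaussian. Its entropy is the last term of \eqref{eq:F}, and $(m,\Delta)$ should be a critical point of $\cF$. This term is concave, but when $\alpha\ge1$ it is dominated by $-\frac\alpha2\log\Delta$, so the critical point is unique. Differentiating its value in $\lambda$ gives twice the derivative of the mutual information, which explains the factor $\frac12$ in Theorem \ref{th:gauss}.

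For a general prior, the data should act on one label as a scalar Gaussian channel of some strength $\gamma$. Choose $q$ so that a Gaussian label has the same posterior variance in this channel. Exchanging the two kinds of labels then leaves $\gamma$ unchanged, and each exchange costs $\ii(\gamma)-\frac12\log(1+(1-q)\gamma)$. This gives \eqref{eq:main}, and \eqref{eq:risk} is the error of the scalar channel.

\section{Proof of the main result}\label{sec:proof}

We write $\|X\|^2=\tr XX^\T$ and $h=q/v$. To a pair $(m,\Delta)$ we associate $G=mm^\T+\Delta$ and
$$
C=\lambda^{-1}+G-q\,mm^\T,\qquad z=y-\sqrt\lambda\,G,\qquad A=v^{-1}-\sqrt\lambda\,z+C^{-1},\qquad B=v^{-1}M+qC^{-1}m.
$$
In the coordinates $(G,m)$, the gradient of $\cF$ is
\begin{equation}\label{eq:grad}
\nabla_G\cF=\tfrac12(A-\alpha\Delta^{-1}),\qquad \nabla_m\cF=\alpha\Delta^{-1}m-B.
\end{equation}
The next two propositions are proved in Section \ref{sec:supp}. They hold for every $\alpha>0$, and neither asserts that a limit exists.

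\begin{proposition}\label{prop:tap}
In the Gaussian model, let $m$ and $G$ be the posterior means of $V/\sqrt N$ and $VV^\T/N$. The quantities
$$
\E\|A\Delta-\alpha\|^2,\qquad \E\|Am-B\|^2,\qquad \E\|(h\Delta-\alpha)_+\|^2,\qquad \E\tr\big(z^2-(\lambda C)^{-1}\big)
$$
tend to $0$ in Lebesgue measure on compact sets of parameters $(\lambda,q)\in(0,\infty)\times(0,1)$.
\end{proposition}

\begin{proposition}\label{prop:red}
Let $\Theta(q)=\max_{0\le\gamma\le\lambda}\{\ii(\gamma)-\frac12\log(1+(1-q)\gamma)\}$. Then
$$
I_N-\min_{q\in[0,1]}\big\{I_N^{\rm G}(\lambda,q)+\alpha\Theta(q)\big\}\longrightarrow0.
$$
\end{proposition}

The following lemma turns a critical point into the unique global minimizer. It holds for matrices and also, with the same proof, in a tracial von Neumann algebra. There, rectangular elements are corners cut out by two projections of traces $1$ and $\alpha$, and positive definite means positive and invertible.

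\begin{lemma}\label{lem:convex}
Let $0<q<1$. Assume that $\alpha\ge1$, or that $\lambda v\le1$ and $\Delta\preceq\alpha/h$. Then for every $(m',\Delta')\neq(m,\Delta)$,
$$
\mathfrak b:=\cF(m',\Delta')-\cF(m,\Delta)-\tr\big[\nabla_G\cF\,(G'-G)+\nabla_m\cF\,(m'-m)^\T\big]>0,
$$
where the gradients are taken at $(m,\Delta)$.
\end{lemma}

\begin{proof}
Write $\delta X=X'-X$ and $X_t=X+t\,\delta X$. For positive definite $X,X'$ set
$$
\beta(X)=\tr\big(X^{-1}\delta X-\log X'+\log X\big)=\int_0^1t\,\tr\big(X^{-1}\,\delta X\,X_t^{-1}\,\delta X\big)\,dt.
$$
The integrand is monotone in each of $X^{-1}$ and $X_t^{-1}$.

Suppose that $\alpha\ge1$, and let
$$
\bG=\begin{pmatrix}G&m\\ m^\T&1\end{pmatrix},\qquad \Lambda=\begin{pmatrix}\lambda&0\\0&h\end{pmatrix}.
$$
The Schur complements of $\bG$ and $\bG+\Lambda^{-1}$ are $\Delta$ and $C$. Therefore
$$
2\mathfrak b=\tfrac\lambda2\|\delta G\|^2+\alpha\beta(\bG)-\beta(\bG+\Lambda^{-1}).
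$$
We have $(\bG+\Lambda^{-1})^{-1}\preceq(1-c)\bG^{-1}$ for some $c>0$, and $(\bG_t+\Lambda^{-1})^{-1}\preceq\bG_t^{-1}$. Hence $\mathfrak b>0$.

In the second case, note that $\delta\Delta$ and $\delta C$ differ from their linearizations in $(\delta G,\delta m)$ by $-\delta m\,\delta m^\T$ and $-q\,\delta m\,\delta m^\T$. So
\begin{equation}\label{eq:breg}
2\mathfrak b=\tfrac\lambda2\|\delta G\|^2+\alpha\beta(\Delta)-\beta(C)+\tr\big[\delta m^\T(\alpha\Delta^{-1}-qC^{-1})\delta m\big].
\end{equation}
We have $\delta C=v\,\delta G+q\,\delta\Delta$, $C^{-1}\prec\lambda$ and $C_t\succeq\lambda^{-1}+\Delta_t$. The inequality $(a+b)(P+Q)^{-1}(a+b)^\T\preceq aP^{-1}a^\T+bQ^{-1}b^\T$ gives
$$
\tr\big(C^{-1}\delta C\,C_t^{-1}\delta C\big)\le\lambda^2v^2\|\delta G\|^2+\lambda q^2\tr\big(\delta\Delta\,\Delta_t^{-1}\delta\Delta\big).
$$
Since $\lambda v^2<1$ and $\lambda q^2<h\preceq\alpha\Delta^{-1}$, the first three terms of \eqref{eq:breg} have a positive sum unless $\delta G=\delta\Delta=0$. The last term is positive unless $\delta m=0$, because $qC^{-1}\prec q\lambda\le h$.
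\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
We have $\cF\ge\frac14\|y-\sqrt\lambda G\|^2-\frac14$ and $\|m\|^2\le\tr G$. So $\|G\|$ and $\|m\|$ have bounded moments at the minimizer. It follows that $\varphi_N=\E\min\cF$ is equicontinuous on compact subsets of $(0,\infty)\times[0,1)$, and uniformly Lipschitz in $\lambda$ there. The functions $I_N^{\rm G}$ are also equicontinuous (Section \ref{sec:gauss}). It thus suffices to work at almost every $(\lambda,q)$ with $q\in\cQ$.

\emph{Limit points.} Every subsequence has a further subsequence along which the convergence in Proposition \ref{prop:tap} holds almost everywhere. Fix a point of convergence, and extract again so that all the mixed moments of $(y,M,G,m)$ under $\E\tr$ converge. These matrices have bounded operator norms outside an exponentially unlikely event. So the limit is a tuple of bounded elements of a tracial von Neumann algebra, in which
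$$
A\Delta=\alpha,\qquad Am=B,\qquad \Delta\preceq\alpha/h.
$$
In particular $\Delta\succeq c$ for some $c>0$. By \eqref{eq:grad} and Lemma \ref{lem:convex}, $(m,\Delta)$ is the unique minimizer of $\cF$ in every tracial algebra that contains it.

At finite $N$, clip the spectrum of the posterior matrix $\Delta$ to $[c,\alpha/h]$. This does not change the limit, so the gradient of $\cF$ at the clipped pair tends to $0$ in mean square. Apply Lemma \ref{lem:convex} to this pair, with $(m',\Delta')$ a minimizer of $\cF$. It shows that $\varphi_N$ converges to the value of $\cF$ at the limit tuple.

\emph{Uniqueness of the limit.} The law of $(y,M)$ converges along the whole sequence, since these are polynomials in Gaussian matrices \cite{VDN}. Two tracial von Neumann algebras with a common subalgebra embed, preserving traces, in their amalgamated free product, and they intersect there in that subalgebra \cite{Popa}. Amalgamate two limit points over the algebra generated by $(y,M)$. Both minimize $\cF$, so they coincide. Hence $\varphi_N$ has a limit $\varphi$ that does not depend on the subsequence. Amalgamating a limit point with itself shows that $(G,m)$ lies in the algebra generated by $(y,M)$, which is the polynomial approximation announced in Section \ref{sec:model}.

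\emph{Identification.} Fix $V,S,Z$ and vary $\lambda$. Freeze the clipped posterior pair at one value of $\lambda$. This gives a smooth upper bound on $\varphi$ that is tight at that value. So at almost every point,
$$
\partial_\lambda\varphi=\lim\E\tr\Big[\frac{z\,(VV^\T/N-G)}{4\sqrt\lambda}+\frac{1-(\lambda C)^{-1}}{2\lambda}\Big]=\lim\frac{1-\E\tr z^2}{2\lambda}=2\lim\partial_\lambda I_N^{\rm G}.
$$
The first term vanishes because $z$ is a function of the data. The second is evaluated by Proposition \ref{prop:tap}. The last equality is the I-MMSE relation, since $z$ is the posterior mean of $Z/\sqrt N$ up to a negligible diagonal.

As $\lambda\to0$, the limit tuples stay bounded and $\cF$ approaches its value at $\lambda=0$, whose minimum is $0$. So $\varphi\to0$. Integrating in $\lambda$ gives $I_N^{\rm G}\to\varphi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By equicontinuity, $I_N^{\rm G}\to\iota$ uniformly on $\cQ$. In cases (a) and (b) we have $\cQ=[0,1]$, and \eqref{eq:main} follows from Proposition \ref{prop:red}.

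In case (c), we show that a minimizer $q$ in Proposition \ref{prop:red} lies in $\cQ$. Revealing half of the rows of $V$ leaves a linear Gaussian problem for the other half. This gives $I_N^{\rm G}(\lambda,q)\ge c\log(1+c\lambda v)$ with $c=c(\alpha)>0$. Writing $\Ent$ for entropy and comparing $q$ with $1$, we get for every $\gamma\in[0,\lambda]$
$$
c\log(1+c\lambda v)\le\alpha\big(\Theta(1)-\Theta(q)\big)\le\alpha\,\Ent(V_0\,|\,\sqrt\gamma V_0+Z_0)+\alpha v\gamma/2.
$$
The choice $\gamma=0$ bounds $\lambda v$. The choice $\gamma=\sqrt\lambda$ then shows that $\lambda v\to0$ as $\lambda\to\infty$.

We turn to the risk. Write $e=(1,1)$. The derivative $\partial_\eta I_N=-\frac KN(\log2-\Ent(V_e|Y,S_{-e}))$ decreases with $\eta$. So the limit is concave in $\eta$ and differentiable outside a countable set. Fix a point of differentiability. The inner maximizer $\gamma(q)$ is unique (Section \ref{sec:gauss}). By the envelope theorem, it takes the same value $\gamma^*$ at all the minimizers $q$.

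Now reveal in addition, for each label independently with probability $t$, the output $W_e$ of a binary symmetric channel. Then
$$
\partial_tI_N=-\tfrac KN\big(I(V_e;W_e|S_e)-I(V_e;W_e|\text{all the other data})\big).
$$
This decreases with $t$. By data processing, its variation on $[0,t]$ is at most that of $\partial_\eta I_N$ on $[\eta,\eta+t]$, which vanishes as $N\to\infty$ and then $t\to0$. Hence $\partial_tI_N$ at $t=0$ converges to the right derivative of \eqref{eq:main}. By the envelope theorem, this is the same expression with the other data replaced by $(S_e,\sqrt{\gamma^*}V_e+Z_0)$.

Let $p_N=\E[V_e|Y,S_{-e}]$, and let $\theta$ be the correlation of the binary channel. When $S_e=0$, the conditional entropy of $W_e$ is $\log2-\sum_{k\ge1}\theta^{2k}\E p_N^{2k}/(2k(2k-1))$. Since $\theta$ is arbitrary, all the even moments of $p_N$ converge. So $|p_N|$ converges in law to $|\tanh(\gamma^*+\sqrt{\gamma^*}Z_0)|$. As $R_N^*=\frac12\E(1-|p_N|)$, we obtain \eqref{eq:risk}.
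\end{proof}

\section{Conclusion}\label{sec:con}

When there are at least as many labels as items, the mutual information and the Bayes risk are determined by one convex program and a scalar min--max. The restrictions for $\alpha<1$ enter only through Lemma \ref{lem:convex}. To remove them, it would be enough to show that the critical point given by Proposition \ref{prop:tap} is still the unique global minimizer of $\cF$ when $\alpha<1$ and $\lambda(1-q)>1$. We have not been able to prove this.

\section{Supplementary material}\label{sec:supp}

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\Ent$ for both discrete and differential entropy. Matrices with independent centered sub-Gaussian entries have operator norm $O(\sqrt N)$ outside an event of probability $e^{-cN}$. This event is always negligible below, since the quantities involved have moments bounded by powers of $N$.

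\subsection{Gaussian channel}\label{sec:gauss}

\paragraph{(G1) Derivatives.}
Let a vector $X$ be observed as $\sqrt tX+Z$, together with side information independent of $Z$. Then $\partial_tI=\frac12\mmse$ and $\partial_t\mmse=-\E|\Cov(X)|^2$, where $\Cov$ is the posterior covariance \cite{GSV,PP}. The score $-\nabla\log p$ of the observation is the posterior mean of $Z$, and its Jacobian is $1-\Cov(Z)$.

\paragraph{(G2) Continuity.}
Differentiating along a segment gives, for $X,X'\in\R^d$,
$$
|I(X;X+Z|S)-I(X';X'+Z|S)|^2\le d\,\E|X-X'|^2.
$$
So $I_N$ is continuous, uniformly in $N$, under $L^2$ perturbations of the centered variable $V_0$. The same holds for changes of $\lambda$ and for the removal of a small fraction of the items or labels.

Suppose that $S'$ refines $S$ entry by entry. The chain rule and independence give
$$
0\le I(V;Y|S)-I(V;Y|S')\le\sum_eI(S'_e;Y|S,V_{-e}).
$$
Each term concerns a scalar Gaussian channel of mean strength at most $\lambda$. So $I_N$ also changes little when side information is added on a small fraction of the entries, or when $I(S'_e;V_e|S_e)$ is small.

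\paragraph{(G3) Single crossing.}
Let $V_0$ have finite support and not be a function of $S_0$. For $\gamma>0$ its posterior variance is not constant, so (G1) gives $\mmse'<-\mmse^2$. Thus $1/\mmse(\gamma)-\gamma$ is strictly increasing, and it is at least $1$ at $\gamma=0$. Hence the maximizer $\gamma(q)$ defining $\Theta(q)$ is unique. We have $\gamma(0)=0$, and $\gamma(q)=\lambda$ when $v\le\mmse(\lambda)$. Moreover
$$
\Theta'(q)=a(q,\gamma(q)),\qquad\text{where}\quad a(q,\gamma)=\frac{\gamma}{2(1+v\gamma)}.
$$

\paragraph{(G4) Translations.}
Let $\mathsf y=X+\mu U+Z$, where $Z$ is Gaussian and independent of the random vectors $X,U$ and of the side information. Let $p$ be the conditional density of $\mathsf y$, let $F=-\log p$, and let $\bar U$ be the posterior mean of $U$. Then
\begin{equation}\label{eq:bochner}
\partial_\mu^2\,\E F=\E\Tr\big(\nabla^2F\,\Cov(U)\big)-\E\Tr\big((\nabla\bar U)^2\big).
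\end{equation}
Indeed, $\partial_\mu^2\E F=\E[U^\T\nabla^2F\,U]-\E(\partial_\mu\log p)^2$ and $\partial_\mu\log p=\langle\bar U,\nabla F\rangle-\operatorname{div}\bar U$. Integration by parts gives $\E(\partial_\mu\log p)^2=\E[\bar U^\T\nabla^2F\,\bar U]+\E\Tr((\nabla\bar U)^2)$.

\subsection{Equations for the posterior means}\label{sec:tap}

We prove Proposition \ref{prop:tap}. Observing $S$ is equivalent to observing $O=\sqrt hV+W$, with $W$ standard Gaussian. Replace $(\lambda,h)$ by $(t\lambda,th)$. In this subsection, $\E$ includes an average over $t\in[1,2]$. The proposition follows from the averaged statement by Fubini's theorem. The signal has $O(N^2)$ coordinates with bounded moments, so (G1) gives two facts.
\begin{itemize}
\item[(a)] For any subset of the observations, the posterior covariance of the observed coordinates satisfies $\E|\Cov|^2=O(N^2)$.
\item[(b)] Deleting $O(N)$ observations changes the mutual information by $O(N)$. It therefore changes the posterior mean of the signal by $O(N)$ in mean square.
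\end{itemize}
Let $d_j=((Y_{ij})_{i\ne j},O_j)$ be the observations involving item $j$. Let $n_j$ be their noise, and $\rho_j$ the posterior mean of $n_j$. Let $\cD^{(j)}$ denote the other observations, and put $\Sigma^{(j)}=\E[d_jd_j^\T|\cD^{(j)}]$.

\paragraph{The score of an item is linear.}
We claim that
\begin{equation}\label{eq:linear}
\E\big|\rho_1-(\Sigma^{(1)})^{-1}d_1\big|^2=o(N).
\end{equation}
Fix $k\geq1$. Let $\cR$ be the observations not involving items $1,\dots,k+1$, and let $V'$ be the labels of the remaining items. For $j\le k+1$, remove from $d_j$ and $n_j$ the coordinates indexed by $i\le k+1$, and call the results $d_j'$ and $n_j'$. Given $(V',\cR)$, the pairs $(d_j',n_j')$ are i.i.d.\ centered Gaussian vectors.

Write $\rho(d_j')=\E[n_j'|\cR,d_j']$. By (b) and exchangeability, conditioning also on the remaining observations changes this vector by $O(k)$ in mean square. The joint law of items $1$ and $2$ is invariant under rotations of the pair. Applying the same estimate to the rotated pair gives
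$$
\E\Big|\rho\Big(\frac{d_1'+d_2'}{\sqrt2}\Big)-\frac{\rho(d_1')+\rho(d_2')}{\sqrt2}\Big|^2=O(k).
$$
Expand $\rho$ in Hermite polynomials, conditionally on $(V',\cR)$. The squared norm of its component of degree $r\ge1$ enters the left side with weight $2-2^{(3-r)/2}$. The constant component has weight $(\sqrt2-1)^2$. Only the weight of degree one vanishes. Hence $\E|\rho(d_1')-Pd_1'|^2=O(k)$, where $P=\E[\nabla\rho(d_1')|V',\cR]$.

By (a), $\E|\nabla\rho(d_1')|^2=O(N)$, with a constant independent of $k$. So $\hat P=\frac1k\sum_{j=2}^{k+1}\nabla\rho(d_j')$ satisfies $\E|(\hat P-P)d_1'|^2=O(N/k)$. The matrix $\hat P$ is a function of $\cD^{(1)}$. Finally, integration by parts gives $\E[\rho_1d_1^\T|\cD^{(1)}]=1$. Thus $(\Sigma^{(1)})^{-1}d_1$ is the best approximation of $\rho_1$ that is linear in $d_1$ given $\cD^{(1)}$. Letting $k\to\infty$ proves \eqref{eq:linear}.

\paragraph{The mean Hessian.}
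With $\bG$ and $\Lambda$ as in Lemma \ref{lem:convex}, put $\Sigma=1+\Lambda^{1/2}\bG\Lambda^{1/2}$. Let $J=\frac1N\sum_j\nabla_{d_j}\rho_j$, where each Jacobian is padded with zeros in coordinate $j$. Let $X$ be a block matrix of polynomials in $y,M,m,G,C^{-1}$ and their transposes, with coefficients bounded in $t$. By (b), $\E\|X-X^{(1)}\|^2\to0$, where $X^{(1)}$ is the same matrix computed from $\cD^{(1)}$. The same holds for $\Sigma^{-1}$. Using (a), integration by parts and \eqref{eq:linear}, we get
\begin{equation}\label{eq:J}
\E\tr(XJ)=\frac1N\E\langle\rho_1,X^{(1)}\rho_1\rangle+o(1)=\E\tr(X\Sigma^{-1})+o(1).
\end{equation}
The upper left block of $\Sigma^{-1}$ is $(\lambda C)^{-1}$. Take for $X$ the projection on the first block, times a sign depending on $t$. This gives the last claim of the proposition.

\paragraph{Integration by parts under the posterior.}
The gradient in $V$ of minus the log-posterior is $(1+h)V-\sqrt hO-\sqrt{\lambda/N}\,ZV$, where $Z$ is symmetric with zero diagonal. Its posterior mean is $0$, and that of its product with $V^\T$ is $K$ times the identity.

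These two identities involve the covariances of $Z_{ij}$ with the signal part of $d_j$, summed over $j$. Since that signal is $d_j-n_j$, (G1) expresses the sum through $J$. The terms involving $|V_j|^2$ are not of this form, but they contribute entries of order $1/N$. Up to an error that tends to $0$ in $\E\|\cdot\|^2$, we obtain
$$
\big[v^{-1}-\sqrt\lambda z,\ -v^{-1}M\big]\bG+\sqrt\lambda\,[1,0]\,(1-J)\Lambda^{-1/2}=\alpha[1,0].
$$
If $J$ is replaced by $\Sigma^{-1}$, the second term becomes $C^{-1}[1,-qm]\bG$. So, up to the same error,
$$
[A,-B]\bG-\alpha[1,0]=\sqrt\lambda\,[1,0]\,(J-\Sigma^{-1})\Lambda^{-1/2}.
$$
The left side is a polynomial of the kind allowed in \eqref{eq:J}. Taking the inner product of both sides with it shows that it tends to $0$. Its blocks are $AG-Bm^\T-\alpha$ and $Am-B$, and the first two claims follow.

For the third claim, let $\tilde\rho_a$ be the score of column $a$ of $O$. By (G1), $\frac1N\sum_a\nabla\tilde\rho_a=K/N-h\Delta$. Take $X=(h\Delta-\alpha)_+$, and let $X^{[a]}\succeq0$ be the same matrix computed without that column. As in \eqref{eq:J},
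$$
-\E\|X\|^2=\E\tr\big(X(\alpha-h\Delta)\big)=\frac1{N^2}\sum_a\E\langle\tilde\rho_a,X^{[a]}\tilde\rho_a\rangle+o(1)\ge o(1).
$$
This completes the proof. \qed

\subsection{Comparison of the mutual informations}\label{sec:red}

We prove Proposition \ref{prop:red}. By (G2), we may assume that $V_0$ has finite support, has an atom at $0$, and is not a function of $S_0$. Let $I_N(s,q)$ be the normalized mutual information when each entry follows $\pi$ with probability $s$, and the Gaussian model with parameter $q$ otherwise, the choice being revealed. By (G2), we may pass to a subsequence along which it converges uniformly on $[0,1]^2$ to a function $I(s,q)$.

\paragraph{A perturbed model.}
Fix $s\in(0,1)$, $h=q/v>0$ and a small $\epsilon>0$. Each entry $e=(i,a)$ has a latent vector $\ell_e$ and a tag. The coordinates of $\ell_e$ are indexed by $0$ and by the atoms of $\pi$.
\begin{itemize}
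\item With probability $1-s$, $V_e\sim\cN(0,1)$, $\ell_e=\sqrt hV_e\,\mathbf e_0$, and the tag is ``Gaussian''.
\item With probability $s$, $(V_e,S_e)\sim\pi$, $\ell_e=\epsilon\,\mathbf e_{(V_e,S_e)}$, and the tag is $S_e$.
\end{itemize}
Thus $V_e$ is a linear function of $\ell_e$. The observation $O_e$ consists of $\ell_e$ plus Gaussian noise, and of the tag, which is erased with probability $\epsilon$.

At \emph{level} $u\in[0,\epsilon]$, there are $N_u=N+\lfloor uN\rfloor$ items and $K_u=K-\lfloor uN\rfloor$ labels, and each noise variable is a Brownian motion at time $1-u$. We split $Z_{ij}=Z'_{ij}+Z''_{ij}$ into two i.i.d.\ halves. Let $\cD_u$ be generated by the observations $(Y,O)$ at level $u$, the Brownian increments after time $1-u$, and all the variables attached to the labels $a>K_u$. These additional variables are independent of the level-$u$ model. They make $\cD_u$ increasing in $u$.

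The total mean squared error on the signal decreases along $\cD_u$. So (G1) gives
\begin{equation}\label{eq:cov}
\int_0^\epsilon\E|\Cov_u|^2du=O(N^2),
\end{equation}
where $\Cov_u$ is the posterior covariance of all the signal coordinates observed at level $u$.

From now on $e=(1,1)$. Let $\mathsf W_x$ be the law of the observations other than $O_e$, given $V_e=x$. The next lemma is proved in Section \ref{sec:tech}.

\begin{lemma}\label{lem:cavity}
Let $\mathcal U_N\subset(0,\epsilon)$ be sets whose measures are bounded below along some subsequence. Then there are a level $u$, a number $0\le\rho\le\lambda\frac{1+\epsilon}{1-\epsilon}$ and a further subsequence along which $u\in\mathcal U_N$ and, under $\mathsf W_0$,
$$
\Big(\frac{d\mathsf W_x}{d\mathsf W_0}\Big)_{x\in\R}\longrightarrow\big(e^{x\sqrt\rho Z_0-x^2\rho/2}\big)_{x\in\R}
$$
in finite-dimensional distributions.
\end{lemma}

Let $\tilde I_N=I(V;Y|O)/N^2$ at level $u$. Put $\alpha_u=N_uK_u/N^2$ and $j(s,h,\rho)=I(V_e;\sqrt\rho V_e+Z_0|O_e)$.

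\begin{lemma}\label{lem:der}
Let ${\rm err}_N(u)=\min_\rho|\nabla_{s,h}\tilde I_N-\alpha_u\nabla_{s,h}j(s,h,\rho)|$, with $\rho$ in the above range. Then ${\rm err}_N$ is bounded, locally uniformly in $(s,h)$, and $\int_0^\epsilon{\rm err}_N(u)\,du\to0$.
\end{lemma}

\begin{proof}
Boundedness will be visible from the formulas below. Suppose that the integral does not tend to $0$. Apply Lemma \ref{lem:cavity} to the sets on which ${\rm err}_N\ge c$ and $\E|\Cov_u|^2\le N^2/c$. By \eqref{eq:cov}, these have measure bounded below for small $c$. We show that ${\rm err}_N(u)\to0$ at the resulting level, which is a contradiction.

The channel $\mathsf W$ is a degraded version of the Gaussian channel obtained by revealing all the other labels. So it is Lipschitz in $x$ in total variation, and its log-likelihood ratios have second moments bounded by a polynomial in $x$. Hence the mean squared errors and divergences that concern $\ell_e$ converge to those of the scalar model with observations $(O_e,\sqrt\rho V_e+Z_0)$. By (G1), this settles the derivative in $h$.

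Let $F$ be minus the log-density of all the observations. Then $\partial_s\E F=N_uK_u\E[\vartheta F]$, where $\vartheta=-1/(1-s)$ if $e$ is Gaussian and $\vartheta=1/s$ otherwise. Up to a constant,
$$
\E[F|\ell_e]=g_N(V_e)+D_N(\ell_e).
$$
Here $g_N(x)=\Ent(\mathsf W_x)-\Ent(\mathsf W_0)$, and $D_N(\ell_e)$ is the divergence between the conditional and unconditional laws of the observations. The term $\E[\vartheta D_N]$ converges to its scalar counterpart, which is the desired limit. Since $\E[\vartheta V_e^k]=0$ for $k\le2$, it remains to show that every limit of $g_N$ is a quadratic polynomial.

Let $U_a$ be column $a$ of $\sqrt{\lambda/N}\,V$, and let $\nabla_i$ be the gradient in row $i$ of $Y$. For a Gaussian entry, the derivative of $\E[F|\ell_e]$ in $V_e$ is the conditional mean of $\langle\nabla_1F,U_1\rangle$, plus a term from $O_e$ that is bounded in $L^2$. Averaging over the labels and using $\|V\|_{\rm op}=O(\sqrt N)$ gives $\E\langle\nabla_1F,U_1\rangle^2=O(1)$. By compactness, and since $D_N$ converges, $g_N$ converges along a subsequence to some $g$, pointwise and in $L^2(\cN(0,1))$.

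When the tag of $e$ is seen to be Gaussian, the law of $V_e$ given $O_e$ is $\cN(\mu,\tau)$, with $\tau$ fixed and $\mu$ Gaussian. Let $\tilde g_N(\mu)$ be the entropy of the other observations given this $O_e$. Up to a constant, it is $\E g_N(\mu+\sqrt\tau Z_0)$ plus a mutual information that tends to $\frac12\log(1+\tau\rho)$.

We compute $\tilde g_N''$ by \eqref{eq:bochner}. The matrix $\nabla_1\bar U_1$ is a block of $\Cov_u$ times $O(N^{-1/2})$, so the last term is $O(1/N)$ in mean. Let $\psi$ be smooth and compactly supported, with $\int\psi=0$. Let $\psi_{ia}$ be $\psi(\mu_{ia})$ divided by the density of $\mu_{ia}$ on the event above, and $0$ off that event. These variables are i.i.d., bounded and centered. By exchangeability,
$$
\int\psi\,\tilde g_N''=\frac1{N_uK_u}\E\sum_{i,a}\psi_{ia}\Tr\big(\nabla_i^2F\,\Cov(U_a)\big)+o(1).
$$
The sum is at most $\|(\psi_{ia})\|_{\rm op}(\sum_i|\nabla_i^2F|^2)^{1/2}(\sum_a|\Cov(U_a)|^2)^{1/2}$, which is $O(\sqrt N\cdot N\cdot1)$ in mean. So the integral tends to $0$. Thus $\mu\mapsto\E g(\mu+\sqrt\tau Z_0)$ is quadratic, and the Hermite expansion shows that $g$ is quadratic too.
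\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
The function $I(\ell_e;O_e,\sqrt\rho V_e+Z_0)$ is concave in $s$ and in $h$, and it has a smooth limit as $\epsilon\to0$. So $j$ converges to $s\,\ii(\rho)+\frac{1-s}2\log(1+v\rho)$, together with its gradient in $(s,h)$, locally uniformly.

Let $\epsilon\to0$ slowly with $N$, and choose levels $u_N$ for which ${\rm err}_N\to0$ in $L^1_{\rm loc}(ds\,dh)$. By (G2), $\tilde I_N\to I$. The function $\tilde I_N+\alpha_uI(\ell_e;O_e)$ is concave in $h$, so the derivatives in $h$ converge almost everywhere. They determine $\rho$, which therefore converges in measure to some $\rho(s,q)\in[0,\lambda]$. We conclude that $I$ is Lipschitz and that, almost everywhere,
\begin{equation}\label{eq:HJ}
\partial_qI=-\alpha(1-s)\,a(q,\rho),\qquad\partial_sI=\alpha\Big(\ii(\rho)-\frac12\log(1+v\rho)\Big).
\end{equation}
Moreover, $I+\frac\alpha2(1-s)\log(1+h)$ is concave in $h$.

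Put $\Psi(s,q)=I(s,q)+\alpha(1-s)\Theta(q)$ and $\Psi_*(s)=\min_q\Psi(s,q)$. We must show that $\Psi_*(0)=\Psi_*(1)$. Let $s_0\in(0,1)$ be a point where the Lipschitz function $\Psi_*$ is differentiable. By (G3) and \eqref{eq:HJ}, $\partial_q\Psi\ge0$ when $v\le\mmse(\lambda)$. So there is a minimizer $q_0<1$.

Let $\rho_-$ and $\rho_+$ be the values of $\rho$ given by the left and right derivatives of $I(s_0,\cdot)$ at $q_0$, with $\rho_-=0$ if $q_0=0$. Concavity gives $\rho_-\le\rho_+$. Minimality and (G3) give $\rho_+\le\gamma(q_0)\le\rho_-$. So the three numbers are equal. By concavity and the continuity of $I$, it follows that $\rho(s,q)\to\gamma(q_0)$ as $(s,q)\to(s_0,q_0)$. Then \eqref{eq:HJ} gives $\partial_s\Psi\to0$ at this point, and
$$
\Psi_*(s)\le\Psi(s,q_0)=\Psi_*(s_0)+o(s-s_0).
$$
Hence $\Psi_*'(s_0)=0$, and $\Psi_*$ is constant.
\end{proof}

\subsection{Technical lemmas}\label{sec:tech}

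We prove Lemma \ref{lem:cavity}. We first show that posterior expectations converge to functions on a Gaussian space. We then show that what the data reveal in this space is essentially a linear subspace.

\paragraph{The array.}
View the items and labels at level $u$ as vertices. An edge between two items carries $(Z'_{ij},Z''_{ij})$. An edge between an item and a label carries its latent vector, its noise and its erasure indicator. We standardize the noise, so that these laws do not depend on $u$. Item $1$ and label $1$ are the \emph{roots}. We delete the edge $e$ between them, which sets $V_e=0$. The remaining edge variables form the \emph{array}.

Let $\cD_u^0$ be the analogue of $\cD_u$ for this model. We use two enlargements.
\begin{itemize}
\item $\cD_u^{\rm lab}$ also contains the collection $\omega$ of variables on the edges at label $1$. We call these the \emph{free} variables of $\cD_u^{\rm lab}$.
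\item $\cD_u^{\rm it}$ also contains the $Z''_{1i}$ and the variables on the edges $(1,a)$. Its free variables are the $Z''_{1i}$ and the noises and erasure indicators of the edges $(1,a)$.
\end{itemize}
In both cases, the free variables can be resampled and the data recomputed.

Let $\cR_u$ be generated by the part of $\cD_u$ that does not involve item $1$. Let $\Xi_u$ consist of the $\ell_{1a}$ and the $Y_{1i}-Z''_{1i}$. We claim that
\begin{equation}\label{eq:info}
\int_0^{\epsilon-1/N}I(\omega;\Xi_u|\cR_u)\,du=O(1).
\end{equation}
First keep the edge $e$. Let $\Xi$ be defined like $\Xi_u$, but with $N_\epsilon$ items, all $K$ labels and the noise at time $1-\epsilon$, and let it include the later increments of the $Z'_{1i}$. Then $\Xi_u$ is a function of $(\Xi,\cR_u)$, and $I(\Xi;\cR_\epsilon)=O(N)$. Label $1$ is exchangeable with label $K_u$, which is revealed at level $u+1/N$. So the integrand is at most $I(\Xi;\cR_{u+1/N})-I(\Xi;\cR_u)$, and the integral is $O(1)$. Conditioning on $V_e=0$ multiplies the bound by at most $1/\mathbb P(V_e=0)$.

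\paragraph{The Gaussian space.}
A \emph{diagram} is a finite graph with vertices and edges of the above kinds. It contains the two roots, with no edge between them, and $k\ge1$ other vertices, called inner, which span a connected subgraph. It has at least one edge. Each edge is decorated with a centered function of the edge variable, with finite moments. The \emph{sum} of the diagram is $N^{-k/2}$ times the sum, over all root-preserving embeddings, of the product of the decorations.

These sums are asymptotically jointly Gaussian, with convergence of moments. Indeed, in a joint moment every edge must be covered at least twice. The terms of leading order cover each inner vertex exactly twice, and connectedness then forces the diagrams to be matched in pairs. This remains true if the embeddings are restricted to prescribed sets of vertices. The same count shows that the sum of a graph with several inner components is asymptotic in $L^2$ to the Wick product of the sums of its components.

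Let $\cH$ be the Gaussian Hilbert space spanned by the limits. It splits as $\cH_{\rm mix}\oplus\cK$, where $\cH_{\rm mix}$ is spanned by the diagrams with edges at both roots. For $c\in\cH$, let $\tau_c$ be the Cameron--Martin translation $\zeta\mapsto\zeta+\langle\zeta,c\rangle$. We use three standard facts. Translations are continuous in probability. A dense subgroup of them acts ergodically. For closed subspaces, $\sigma(L)\cap\sigma(L')=\sigma(L\cap L')$.

A sequence $F_N$ \emph{realizes} $F\in L^2(\sigma(\cH))$ if $F_N$ and $F$ can be approximated arbitrarily well in $L^2$, as $N\to\infty$, by the same polynomials in the diagram sums and in their limits. The functions with a $\cD_u^0$-measurable realization form a closed space that is stable under Lipschitz maps. So this space is $L^2(\cB)$ for a $\sigma$-field $\cB$. Define $\cB^{\rm lab}$ and $\cB^{\rm it}$ in the same way.

\paragraph{Choice of the level.}
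Take the decorations in an orthonormal basis made of Hermite polynomials in the Gaussian coordinates, times functions of the discrete ones. Consider the countably many monomials $F_N$ in the corresponding sums at rational levels. For each of the three filtrations, the norm of the conditional expectation of $F_N$ is monotone in $u$. So is $\mmse(\ell_e|\cD_u)$ in the model with the edge $e$.

By Helly's theorem, we may assume that all these functions converge. Call $u$ \emph{regular} if all the limits are continuous at $u$. Diagram sums depend continuously on the level in every $L^p$, uniformly as $N\to\infty$. Hence, at a regular level, every realizing sequence satisfies
\begin{equation}\label{eq:reg}
\lim_{\delta\to0}\limsup_N\big\|\E[F_N|\cD^*_{u+\delta}]-\E[F_N|\cD^*_{u-\delta}]\big\|_{L^2}=0,\qquad *\in\{0,{\rm lab},{\rm it}\}.
\end{equation}
Almost every level is regular. By \eqref{eq:info} and the reverse Fatou lemma, there are a regular $u$ and a subsequence along which $u\in\mathcal U_N$ and $I(\omega;\Xi_u|\cR_u)=O(1)$. We fix them.

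\begin{lemma}\label{lem:tame}
Along a further subsequence, if $F_N$ realizes $F$, then $\E[F_N|\cD_u^0]$ realizes $\E[F|\cB]$.
\end{lemma}

\begin{proof}
It suffices to treat countably many bounded Lipschitz functions $F_N$ of finitely many diagram sums. The function $f_N=\E[F_N|\cD_u^0]$ is invariant under permutations of the non-root vertices of each kind. So it has an orthogonal expansion in sums of decorated graphs. We show that its coefficients are tight.

By \eqref{eq:reg}, $f_N$ is close to $\E[F_N|\cD^0_{u-\delta}]$, which does not depend on about $\delta N$ of the items. It is also close to $\E[F_N'|\cD^0_{u+\delta}]$, where $F_N'$ is computed without the labels $a>K_{u+\delta}$, and this function does not depend on those labels. For a graph with $k$ inner vertices, one of these two sets of vertices is avoided by at most a fraction $(1-c\delta)^{k/2}$ of the embeddings. Hence graphs with many vertices carry little weight.

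Next, condition on the level-$u$ observations with the noise variance increased by $\delta$, and average over the added noise. The result is close to $f_N$ by \eqref{eq:reg}. It is $O(\delta^{-1/2})$-Lipschitz in the continuous observations. Its gradient in the Gaussian coordinates of the array is therefore at most $O(\delta^{-1/2})(1+\|V\|_{\rm op}/\sqrt N)$. Hence high Hermite degrees carry little weight.

Only finitely many decorated graphs have given bounds on size and degree. So along a subsequence $f_N$ realizes some $f\in L^2(\cB)$. Finally, $F-f$ is orthogonal to $L^2(\cB)$, because $F_N-f_N$ is orthogonal to every function of the data.
\end{proof}

\begin{lemma}\label{lem:trans}
The $\sigma$-fields $\cB$, $\cB^{\rm lab}$ and $\cB^{\rm it}$ are invariant under all translations.
\end{lemma}

\begin{proof}
Let $F$ be bounded and measurable for one of them. Realize it by a bounded function $F_N$ of the corresponding level-$u$ observations, and fix $\delta>0$.

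At level $u+\delta$, we know the noise increments of each edge and, on item--label edges, a less noisy observation. Let $\psi$ be a bounded centered function of this information, and let $\bar\psi$ be its conditional expectation given the level-$u$ edge variable. Since Gaussian convolution is injective, the functions $\bar\psi$ are dense among centered functions. So the linear combinations $c$ of diagrams with such decorations are dense in $\cH$. Fix one.

Let $n=\lfloor\delta'N\rfloor$ with $\delta'<\delta/3$. Form a pool of $2n$ items that are present at level $u+\delta$ but not at level $u$, and of $2n$ new labels simulated with independent randomness. Choose subsets $P_1,\dots,P_r$ of the pool, each with $n$ vertices of each kind, any two of which share $n/2+o(n)$ vertices of each kind. Array $i$ is obtained by replacing the last $n$ items and the last $n$ labels by $P_i$. It has the law of the original array. Its observations can be computed at level $u+\delta$, because the removed labels are known there. So can the value $F_N^{(i)}$ of $F_N$ on it.

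Let $\chi_i$ be a linear combination of sums of the diagrams defining $c$, with decorations $\psi$ and with inner vertices restricted to $P_i$. It can also be computed at level $u+\delta$. In the limit, the pairs formed by $\chi_i$ and the diagram sums of array $i$ are jointly Gaussian and exchangeable. So each is a common part plus an independent individual part.

For a diagram with $k$ inner vertices, the covariance of its term in $\chi_i$ with the sums of array $i'\neq i$ is $2^{-k}$ times its covariance with those of array $i$. The individual parts therefore retain a positive fraction of the covariance. We choose the coefficients of $\chi_i$ so that its individual part has covariance $\langle c,\zeta\rangle$ with that of each $\zeta\in\cH$.

As $N\to\infty$ and then $r\to\infty$, the ratio $\sum_ie^{\chi_i}F_N^{(i)}/\sum_ie^{\chi_i}$ converges to $\tau_cF$ evaluated on array $1$ and averaged over its individual part. As $\delta'\to0$, the correlation between each diagram sum on array $1$ and on the original array tends to one. So this average tends to $\tau_cF$ in $L^2$.

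Hence $\tau_cF$ has a realization that is measurable at level $u+\delta$. By density this holds for every $c\in\cH$. Let $\delta\to0$ and use \eqref{eq:reg}.
\end{proof}

For $*\in\{{\rm lab},{\rm it}\}$, let $\cH_0^*$ be spanned by the diagrams that do not depend on the free variables, and let $\cH_+^*$ be its orthogonal complement. Let $L^*$ be the space of $\cB^*$-measurable elements of $\cH_+^*$.

\begin{lemma}\label{lem:lin}
We have $\cB^*\subset\sigma(L^*\oplus\cH_0^*)$. Moreover, $L^{\rm it}$ is stable under projection on $\cH_{\rm mix}$.
\end{lemma}

\begin{proof}
Resample the free variables of each edge with probability $\frac12$, and average. This operation preserves $L^2(\cB^*)$. It is self-adjoint, and it multiplies a Wick product by $2^{-r}$ when $r$ of its decorations are centered in the free variables and the others do not depend on them. So $L^2(\cB^*)$ is stable under $\E[\,\cdot\,|\cH_0^*]$. It is also spanned by polynomials in $\cH_+^*$ with $\sigma(\cH_0^*)$-measurable coefficients.

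Take such a polynomial, of degree $k\ge1$ and with leading tensor $f$. By Lemma \ref{lem:trans}, we may take finite differences along $\cH_+^*$. Taking $k$ of them shows that the coordinates of $f$ are $\cB^*$-measurable. Take instead $k-1$ of them, and subtract the conditional mean given $\cH_0^*$. We obtain a $\cB^*$-measurable linear form in $\cH^*_+$, whose random coefficient vector $b$ is a contraction of $f$.

Translate $b$ by a countable dense subgroup of $\cH_0^*$. By ergodicity, the closed span of the translates is deterministic. Each of its elements is a limit of linear combinations of translates with $\cB^*$-measurable coefficients, so it lies in $L^*$. Thus $b\in L^*$ and $f\in(L^*)^{\otimes k}$ almost surely. The leading term of the polynomial is then measurable for both $\cB^*$ and $\sigma(L^*\oplus\cH_0^*)$. Subtract it and proceed by induction on $k$.

Now let $\zeta\in L^{\rm it}$. Restore the edge $e$, conditioned on $V_e=0$. In $\cD_u^{\rm it}$ we know which labels $a$ have $V_{1a}=0$. Moving the root to a uniformly chosen one of them gives an array with the same law. So we can evaluate a realization of $\zeta$ at $r$ such roots. The components in $\cK$ agree asymptotically, and the components in $\cH_{\rm mix}$ are asymptotically orthogonal. Averaging and letting $r\to\infty$ shows that the component of $\zeta$ in $\cK$ lies in $L^{\rm it}$. So does its component in $\cH_{\rm mix}$.
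\end{proof}

\begin{lemma}\label{lem:struct}
There is a closed subspace $E\subset\cH_{\rm mix}$ such that $\cB\vee\sigma(\cK)=\sigma(E\oplus\cK)$.
\end{lemma}

\begin{proof}
Let $E_0$ be the projection on $\cH_{\rm mix}$ of $(L^{\rm lab}\oplus\cH_0^{\rm lab})\cap(L^{\rm it}\oplus\cH_0^{\rm it})$, and let $E$ be its closure. Let $\Pi$ be the projection on $\cH_+^{\rm it}$. By Lemma \ref{lem:lin}, $\cB\subset\sigma(E\oplus\cK)$ and $\Pi E\subset L^{\rm it}\cap\cH_{\rm mix}$.

Fix $\zeta\in E_0$. There is $\zeta'\in\cK$, spanned by diagrams with no edge at item $1$, such that $\zeta+\zeta'\in L^{\rm lab}$. We must show that $\zeta$ is measurable for $\cB\vee\sigma(\cK)$.

\emph{$\Pi$ is bounded below on $E$.} Condition on all the edges not at item $1$. Then $\zeta$ is realized by a function of the observations of item $1$, whose conditional mean tends to $0$. When $\|V\|_{\rm op}=O(\sqrt N)$, we can write
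$$
Z''_{1\cdot}=\varsigma\sqrt{\lambda/N}\,Vg+\varsigma g'+g''
$$
with a fixed $\varsigma>0$ and independent Gaussian vectors, $g$ and $g'$ being standard. So the observations of item $1$ can be generated from the coordinatewise outputs $(O_{1a},V_{1a}+\varsigma g_a)$ and $Z'_{1i}+\varsigma g_i'$.

The inputs of these channels are the non-free variables $\ell_{1a}$ and $Z'_{1i}$. Each channel has maximal correlation less than one: its conditional expectation operator is Hilbert--Schmidt, and its output determines no non-constant function of its input. The maximal correlation of a product of independent channels is the largest of the individual ones \cite{Wit}. Hence $|(1-\Pi)\zeta|\le(1-c)|\zeta|$ for a fixed $c>0$. It follows that the projection of $\Pi E$ on $E$ is all of $E$.

\emph{A translation can be estimated from the data.} Let $\Gamma$ be a countable dense subgroup of $\Pi E$, and let $c$ be uniform on a finite set $\Gamma'\subset\Gamma$. Each function $e^{c-|c|^2/2}$ has a positive $\cD_u^{\rm it}$-measurable realization. Its average over the free variables tends to $1$, so we can normalize it at a cost $o(1)$ in $L^1$. Draw the free variables from this density, given $(c,\cR_u,\Xi_u)$. In the limit, this translates the Gaussian space by $c$. By data processing,
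$$
I(c;\omega\,|\,\cD_u^0)\le I(\Xi_u;\omega\,|\,\cR_u)=O(1),
$$
uniformly in $\Gamma'$.

Given $\cD_u^0$ and $\omega$, the realization of $\zeta+\zeta'$ estimates $b=\langle\zeta,c\rangle$ with an asymptotically Gaussian error of fixed variance. Together with Lemma \ref{lem:tame}, this gives $\Ent(\lfloor b\rfloor\,|\,\cB)\le C_0$ in the translated limit, with $C_0$ independent of $\Gamma'$.

Let $\phi_t=\E[e^{\mathrm itb}|\cB]$ under the translated law, and let $b'$ be a conditionally independent copy of $b$. The probability that $\lfloor b\rfloor=\lfloor b'\rfloor$ is at least $e^{-C_0}$. Averaging over $t\sim\cN(0,1)$, we get
\begin{equation}\label{eq:coll}
\E|\phi_t|^2=\E e^{-(b-b')^2/2}\ge e^{-C_0-1/2}.
\end{equation}

\emph{Averaging over translations.} Define
$$
\bar\phi_t=\frac1{|\Gamma'|}\sum_{c\in\Gamma'}e^{-\mathrm it\langle\zeta,c\rangle}\tau_c\phi_t.
$$
This function is bounded by one, and it is $\cB$-measurable by Lemma \ref{lem:trans}. Its mean under the untranslated law equals the mean of $|\phi_t|^2$ under the translated one.

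Let $\Gamma'$ run through a F{\o}lner sequence of $\Gamma$. By \eqref{eq:coll}, for a set of $t$ of positive measure, $\bar\phi_t$ has a nonzero weak limit point $\phi$. It satisfies $\tau_c\phi=e^{\mathrm it\langle\zeta,c\rangle}\phi$ for all $c\in\Gamma$. The function $\phi e^{-\mathrm it\zeta}$ is thus $\sigma(E\oplus\cK)$-measurable and invariant under a dense group of translations of $E$. So it is $\sigma(\cK)$-measurable.

Therefore $e^{\mathrm it\zeta}$ is measurable for $\cB\vee\sigma(\cK)$ on the event $\{\phi\ne0\}$. Translating along $\cK$ extends this to almost the whole space. The values of $t$ with this property form a subgroup of $\R$ of positive measure, which is $\R$. Hence $\zeta$ is measurable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
Setting $V_e=x$ has the same effect on $Y$ as shifting each $Z_{1i}$ by $x\sqrt{\lambda/N}\,V_{i1}$. We split the shift equally between the two halves of the noise. The likelihood ratio of the shifted array converges to $e^{x\xi-x^2|\xi|^2/2}$, where $\xi\in\cH_{\rm mix}$ is the limit of
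$$
\frac{\sqrt{\lambda/N}}{1-u}\sum_{i\neq1}V_{i1}Z_{1i},\qquad |\xi|^2=\lambda\frac{1+u}{1-u}.
$$
These ratios are uniformly integrable, since their limit has mean one. By Lemma \ref{lem:tame}, $d\mathsf W_x/d\mathsf W_0$ converges to $\mathsf L(x)=\E[e^{x\xi-x^2|\xi|^2/2}|\cB]$.

Let $\kappa$ consist of finitely many sums of diagrams from $\cK$, rounded to a finite grid. If $\kappa$ is added to the data, the limit becomes the conditional expectation $\mathsf L_\kappa(x)$ given $\cB$ and $\kappa$. We claim that $\mathsf L_\kappa=\mathsf L$.

Return to the model with the edge $e$. Up to a negligible change, which includes the shift above, each component of $\kappa$ is attached to at most one root. So the values of $\kappa$ for all the $N_uK_u$ choices of roots are described by $O(N)$ bits. Lower the noise variance of the observations $O_{ia}$ from $1-u$ to $1-u-\delta$. By (G1), at some intermediate variance these bits reduce the mean squared error of $\ell_e$ by only $O(1/(\delta N))$. Hence
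$$
\mmse(\ell_e|\cD_u,\kappa)\ge\mmse(\ell_e|\cD_{u+\delta})-o(1).
$$
As $u$ is regular, $\kappa$ does not change the limiting posterior mean of $\ell_e$.

On the event that the tag is seen to be Gaussian, this says that the Gaussian convolutions of $\mathsf L$ and $\mathsf L_\kappa$ have the same logarithmic derivative. So $\mathsf L$ and $\mathsf L_\kappa$ are proportional. They both equal $1$ at $x=0$, which proves the claim.

Let $\sigma(\kappa)$ increase to $\sigma(\cK)$. Lemma \ref{lem:struct} gives $\mathsf L(x)=e^{x\xi_E-x^2|\xi_E|^2/2}$, where $\xi_E$ is the projection of $\xi$ on $E$. This is the statement of the lemma, with $\rho=|\xi_E|^2$.
\end{proof}

\end{document}
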